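\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\C{\mathbf{C}}
\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\G{\mathbf{G}}
\def\Q{\mathbf{Q}}
\def\PP{\mathbf{P}}
\def\1{\mathbf{1}}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\al{\alpha}
\def\pa{\partial}
\def\de{\delta}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\si{\sigma}
\def\om{\omega}
\def\De{\Delta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Dynamic quantum games with few detection channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov showed that zero-sum games on a continuously observed quantum system in $\C^{n+1}$ have differentiable values if the system is observed through $n^2+2n$ special homodyne channels, which turn the filtered state into a Brownian motion. We find all homodyne schemes that give differentiable values. Every game with compact control sets and continuous, possibly time-dependent, data has a $C^1$ value if and only if the vector fields of the coupling operators and their first commutators span the tangent space at every pure state. No restriction is placed on the strength of the controls. The least number of channels in such a scheme is $\sqrt{8n}+O(1)$. We determine it up to one for all $n$, and exactly for a set of $n$ of density one. The main tool is a well-posedness theorem for Hamilton-Jacobi-Bellman-Isaacs equations on compact manifolds in which the Laplace-Beltrami operator is replaced by any H\"ormander operator of step two. The Hamiltonian may depend on the full gradient in a Lipschitz way, and is H\"older continuous in the position.
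\end{abstract}

\section{Introduction}

Quantum game theory began with the protocols of Meyer \cite{Meyer} and of Eisert, Wilkens and Lewenstein \cite{EWL}. Games in which the players steer a quantum system in real time were introduced by Kolokoltsov \cite{Kol}. The system is watched by a homodyne detector with $N$ channels, and the players react to its a posteriori state, which solves Belavkin's filtering equation \cite{Bel}. For a system in $\C^{n+1}$ this state is a diffusion on the projective space $P\C^n$, in general a degenerate one. Kolokoltsov observed that the $n^2+2n$ generalized Pauli matrices turn it into a Brownian motion. His main theorem \cite[Theorem 5.1]{Kol} says that the Hamilton-Jacobi-Bellman-Isaacs (HJB-Isaacs) equation built on the Laplace-Beltrami operator is well posed in $C^1$. Under this scheme, therefore, every game has a differentiable value, and the players can read their controls off its gradient. He also asked how many channels are needed to make the diffusion nondegenerate, so that the theory applies. Clearly at least $2n$ are needed.

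Schemes of the same kind are used for quantum mean field games in \cite{KolMFG}. We refer to \cite{KolSurv} for a recent survey, and to \cite{GBS}, \cite{CAAL} for dynamic programming in quantum filtering. For general schemes the theory of viscosity solutions \cite{FS} yields a continuous value, but not its gradient.

Our point of departure is that nondegeneracy is much more than is needed. Call a diffusion \emph{step two} if its noise vector fields and their pairwise commutators span every tangent space. We prove the following.

1. On a compact manifold, the HJB-Isaacs equation of a step two diffusion is well posed in $C^1$, and its solutions are classical, for every continuous Hamiltonian that is Lipschitz in the momentum and H\"older in the position. For every other diffusion this fails, already for a Lipschitz, time-dependent Hamiltonian. The H\"older condition, which is absent from \cite[Theorem 5.1]{Kol} but holds in all the quantum games considered here, can be dropped exactly in the nondegenerate case (Theorem \ref{thmain}).

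2. A homodyne scheme gives a $C^1$ value to all games with compact control sets and continuous time-dependent data if and only if it is step two (Theorem \ref{thgames}).

3. Such a scheme exists if $N(N+1)/2\ge 4n$, and only if $N(N+1)/2\ge 4n-2\nu(n)$, where $\nu(n)$ is the number of ones in the binary expansion of $n$ (Proposition \ref{propcount}). For instance, the exact minimum is $7$ channels for three qubits and $90$ channels for ten qubits. The scheme of \cite{Kol} uses $63$ and $1048575$.

The proof in \cite{Kol} rests on the integrable bound $t^{-1/2}$ for the gradient of the heat semigroup. An integrable bound in the controlled directions is also the basis of the partial smoothing method \cite{GM}. In the directions of commutators the bound is only $t^{-1}$, so a control acting there has the same order as the diffusion. Thus it is not a lower order perturbation in the Schauder theory of H\"ormander operators \cite{RS}, \cite{BZ}, as first order terms along the noise are (see e.g. \cite{JRWX}). The closest result known to us is Silvestre's $C^{1,\al}$ theorem \cite{Sil} for Hamilton-Jacobi equations with the diffusion $(-\De)^{1/2}$. It has the same critical scaling, but its proof uses nonlocality. We prove instead an estimate of Krylov-Safonov type \cite{KrS} for a Brownian motion whose L\'evy area carries an arbitrary bounded drift. Our count of channels follows the pattern used by Heinosaari, Mazzarella and Wolf \cite{HMW} in quantum tomography: a generic upper bound and a topological lower bound. Commutators of the filtering vector fields were used in \cite{SR} to find submanifolds that confine the state.

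The paper is arranged as follows. Section \ref{secpre} fixes the setting. Section \ref{seccount} counts the channels of step two schemes. Section \ref{secarea} contains the estimate for the controlled area. Section \ref{secHJB} states the main theorem and proves well-posedness, and Section \ref{secex} gives the examples that show its sharpness. Section \ref{secgames} applies the results to quantum games. Some open questions are collected in Section \ref{secconc}.

\section{Prerequisites: quantum filtering as a diffusion on a manifold}
\label{secpre}

Let $M\subset\R^m$ be a smooth compact manifold without boundary. Let $Z_1,\dots,Z_m$ be the orthogonal projections of the coordinate vectors to its tangent spaces, so that $\nabla f=(Z_1f,\dots,Z_mf)\in\R^m$. We write $\|\cdot\|_k$ for the norm of $C^k(M)$, and $\|\cdot\|_\theta$, $0<\theta<1$, for the H\"older norm. For smooth vector fields $X_0,\dots,X_N$ on $M$ put
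\begin{equation}
\label{eqA}
\A=\frac12\sum_{j=1}^N X_j^2+X_0 .
\end{equation}
Let $S_t$ be the semigroup of the diffusion $dx=X_0\,dt+\sum_jX_j\circ dB^j$, where $B$ is a standard Brownian motion in $\R^N$. It is a strongly continuous contraction semigroup on $C(M)$, and $S_t\phi(x)$ is smooth in $(t,x)$ for smooth $\phi$.

We call $\A$ \emph{nondegenerate} if $X_1,\dots,X_N$ span every tangent space. The Laplace-Beltrami operator $\sum_aZ_a^2$ is an example. We call $\A$ \emph{step two} if the fields $X_j$ and $[X_j,X_k]$, $1\le j,k\le N$, span every tangent space. Equivalently, for some $c_0>0$,
\begin{equation}
\label{eqstep}
\sum_j(p\cdot X_j(x))^2+\sum_{j<k}(p\cdot[X_j,X_k](x))^2\ge c_0|p|^2,\qquad x\in M,\ p\in T_xM.
\end{equation}
Nondegenerate operators are step two. Neither notion involves $X_0$.

A \emph{homodyne scheme} with $N$ channels is a collection of operators $L_1,\dots,L_N$ in $\C^{n+1}$, $n\ge1$. If $\HH$ is the Hamiltonian operator of the system, the filtering equation for the unnormalized state is
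\[
d\chi=-\Big[i\HH+\frac12\sum_jL_j^*L_j\Big]\chi\,dt+\sum_jL_j\chi\,dY^j,\qquad
dY^j=dB^j+\langle L_j+L_j^*\rangle_\chi\,dt.
\]
Here $\langle L\rangle_\chi=(\chi,L\chi)/(\chi,\chi)$, and the innovation process $B$ is a standard Brownian motion (see \cite{Bel}, \cite{Kol}).

We identify $M=P\C^n$ with the set of rank one projectors $x$ in the Euclidean space of self-adjoint matrices, so that $\langle L\rangle_x=\tr(Lx)$. The linear vector field $\chi\mapsto L\chi$ projects to the field
\[
X_L(x)=Lx+xL^*-\langle L+L^*\rangle_x\,x,
\]
and hence $[X_L,X_{L'}]=-X_{[L,L']}$. Passing to the Stratonovich form and projecting, we get
\begin{equation}
\label{eqfilter}
dx=\big(X_0(x)-i[\HH,x]\big)\,dt+\sum_jX_j(x)\circ dB^j,
\end{equation}
where
\[
X_j=X_{L_j},\qquad X_0=\sum_j\Big(\langle L_j+L_j^*\rangle_xX_{L_j}-\frac12X_{L_j^*L_j+L_j^2}\Big).
\]
A scheme is called nondegenerate or step two if the corresponding operator \eqref{eqA} is.

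\section{Homodyne detections leading to step two diffusions on projective spaces}
\label{seccount}

At the state defined by a unit vector $\psi$, the tangent space is identified with $\psi^\perp$, and $X_L$ is the projection of $L\psi$ to $\psi^\perp$. So a scheme fails to be step two exactly when there is an orthonormal pair $\psi,\phi$ with
\begin{equation}
\label{eqbad}
\re(\phi,L_j\psi)=0,\qquad \re(\phi,[L_j,L_k]\psi)=0\qquad\text{for all } j,k.
\end{equation}
Let $N_+(n)$ be the least $N$ with $N(N+1)/2\ge4n$, and let $N_-(n)$ be the least $N$ with $N(N+1)/2\ge4n-2\nu(n)$. Thus $N_+(n)=\lceil(\sqrt{32n+1}-1)/2\rceil$.

\begin{prop}
\label{propcount}
(i) Every step two scheme has at least $N_-(n)$ channels.

(ii) If $N\ge N_+(n)$, then almost every $N$-tuple of self-adjoint operators is a step two scheme.

(iii) We have $N_+(n)-N_-(n)\le1$ for all $n$. Moreover, $N_+(n)=N_-(n)$ for all $n\le n_0$ with $O(\sqrt{n_0}\log n_0)$ exceptions.
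\end{prop}

\begin{proof}
(i) If $k=N(N+1)/2$ vector fields span $TM$ everywhere, then $TM$ is a subbundle of the trivial bundle of rank $k$. In particular $k\ge2n$, which settles $n=1$. By Hirsch's theorem \cite{Hirsch}, $P\C^n$ then immerses in $\R^{k'}$ for every $k'\ge\max(k,2n+1)$. By the theorem of Sanderson and Schwarzenberger \cite{SS} (see also \cite[Theorem 1.3]{Davis}), it does not immerse in $\R^{4n-2\nu(n)-1}$. For $n\ge2$ this dimension is at least $2n+1$, so $k\ge4n-2\nu(n)$.

(ii) It suffices to take $N=N_+(n)$. For $n=1$ we have $N=3$. Almost every triple spans the self-adjoint matrices modulo $\1$, and is then nondegenerate.

Let $n\ge2$. The orthonormal pairs, taken modulo a common phase, form a manifold of dimension $4n-1$. All sets involved are semialgebraic. So it is enough to show that, for a fixed pair, the tuples satisfying \eqref{eqbad} have codimension at least $4n$. By unitary invariance let $\psi=e_0$ and $\phi=e_1$.

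The first conditions in \eqref{eqbad} say that the entries $(L_j)_{10}$ are purely imaginary. They have codimension $N$. Let $p_j,q_j\in\C^{n-1}$ consist of the last $n-1$ coordinates of $L_je_0$ and $L_je_1$. These vectors are not constrained by the first conditions. Since the diagonal entries are real, the second conditions become
\[
\re(q_j,p_k)-\re(q_k,p_j)=0.
\]
That is, the $N$ vectors $(p_j,q_j)$ span an isotropic subspace of the symplectic space $\R^{2d}$, $d=2n-2$. The isotropic subspaces of dimension $r\le d$ form a manifold of dimension $r(2d-r)-r(r-1)/2$. Hence the tuples spanning such a subspace have codimension
\[
c_r=(N-r)(2d-r)+\frac{r(r-1)}2=\frac{N(N-1)}2+\frac{(N-r)(4d-N-3r+1)}2 .
\]
If $n\ge3$, then $N\le2n-1=d+1$, and the last term is nonnegative for all $r\le N$. The total codimension is then at least $N(N+1)/2\ge4n$. If $n=2$, then $N=4$, $d=2$ and $(c_0,c_1,c_2)=(16,9,5)$, so the total codimension is $9$.

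(iii) Write $\nu=\nu(n)$. Suppose that $N_+\ge N_-+2$. Then the triangular numbers with indices $N_-$ and $N_-+1$ both lie in $[4n-2\nu,4n-1]$, so $N_-\le2\nu-2$. This gives
\[
(\nu-1)(2\nu-1)\ge4n-2\nu\ge4(2^\nu-1)-2\nu,
\]
which is false for all $\nu\ge1$. Finally, $N_+\ne N_-$ only if this interval contains a triangular number. Each of the $O(\sqrt{n_0})$ triangular numbers below $4n_0$ accounts for $O(\log n_0)$ values of $n\le n_0$.
\end{proof}

\begin{remark}
The least number of channels in a nondegenerate scheme, asked for in \cite{Kol}, lies between $4n-2\nu(n)$ and $4n-1$. This is little more than a translation of \cite{HMW}. The lower bound is proved as in (i). For self-adjoint $L$, the number $2\re(\phi,L\psi)$ is the difference of the means of $L$ in the states $\psi\pm\phi$. So any self-adjoint operators whose means separate pure states form a nondegenerate scheme, and \cite[Theorem 2]{HMW} provides $4n-1$ such operators.
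\end{remark}

\section{Brownian motion with a controlled area}
\label{secarea}

The local model of a step two diffusion is the group $\G=\R^N\times\R^{N(N-1)/2}$ with the product
\[
(\xi,z)(\xi',z')=\Big(\xi+\xi',\,z+z'+\frac12\xi\wedge\xi'\Big),\qquad
(\xi\wedge\xi')_{jk}=\xi_j\xi_k'-\xi_k\xi_j',\quad j<k.
\]
For $g=(\xi,z)$ put $\|g\|=|\xi|+|z|^{1/2}$, $\de_rg=(r\xi,r^2z)$ and $g+a=(\xi,z+a)$. The last operation is multiplication by a central element.

Let $W_t=(B_t,A_t)$, where $A_t=\frac12\int_0^tB\wedge dB$ is the L\'evy area. The increment $W_s^{-1}W_{s+t}$ is independent of the past and has the law of $\de_{\sqrt t}W_1$. Its density $K_t(g)$ is well known to be smooth and strictly positive.

We first estimate the cost of shifting the area. Series expansions are used for a similar purpose in \cite{ABBF}.

\begin{prop}
\label{propshift}
There is a constant $C=C(N)$ such that
\[
\int K_t(g+a)\log\frac{K_t(g+a)}{K_t(g)}\,dg\le\frac{C|a|^2}{t^2},\qquad
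\int\frac{|\nabla_zK_t|^2}{K_t}\,dg\le\frac C{t^2}.
\]
\end{prop}

\begin{proof}
By scaling let $t=1$. The Fourier expansion of the Brownian bridge gives (see \cite{Wik})
\[
A_1=\sum_{k\ge1}\frac1{2\pi k}\,\xi_k\wedge(\eta_k+\sqrt2B_1),
\]
where $B_1$ and all $\xi_k,\eta_k$ are independent standard normal vectors in $\R^N$. Given $B_1$ and the $\eta_k$, the area is Gaussian. Its conditional variance in the direction of an antisymmetric matrix $\om$ is
\[
\sum_k\frac{|\om(\eta_k+\sqrt2B_1)|^2}{(2\pi k)^2}\ge c\sum_{k=1}^{N+2}|\om(\eta_{2k}-\eta_{2k-1})|^2\ge c\la|\om|^2.
\]
Here $\la$ is the least eigenvalue of an $N\times N$ Wishart matrix with $N+2$ degrees of freedom, so $\E\la^{-1}<\infty$. The shift of this Gaussian law by $a$ has relative entropy at most $C|a|^2/\la$. Joint convexity of the relative entropy gives the first bound. The relative entropy dominates $\int(\sqrt{K_1(g+a)}-\sqrt{K_1(g)})^2dg$, so the second bound follows by Fatou's lemma as $a\to0$.
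\end{proof}

Let $\beta$ be a process in $\R^{N(N-1)/2}$, progressively measurable for the filtration of $B$, with $|\beta|\le\ell$. Put
\[
W^\beta_t=W_t+\int_0^t\beta_s\,ds.
\]
Let $\tau$ be uniformly distributed on $[1,2)$ and independent of $B$.

\begin{prop}
\label{propgrowth}
For each $q>0$ there is $c=c(N,\ell,q)>0$ such that, for all such $\beta$ and all Borel sets $E\subset\R\times\G$,
\[
\PP\big((\tau,W_\tau)\in E\big)\ge q\quad\Longrightarrow\quad\PP\big((\tau,W^\beta_\tau)\in E\big)\ge c.
\]
\end{prop}

The drift cannot be removed by Girsanov's theorem, as it does not act along the noise. We shall instead forecast its integral up to the time $\tau$, and hide each correction of the forecast in the next increment of the area. The corrections are square summable because $\tau$ is random. The last step of the proof adapts the classical argument that BMO martingales remain BMO under the associated change of measure \cite{Kaz}.

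\begin{proof}
\emph{Step 1: the forecast.} Put $t_k=2^{-k}(\lfloor2^k\tau\rfloor-1)$ and $l_k=t_{k+1}-t_k$. Then
\[
t_0=0,\qquad 2^{-k}\le\tau-t_k<2^{1-k},\qquad l_k\in\{2^{-k-1},2^{-k}\}.
\]
Let $\FF_k$ be generated by $t_1,\dots,t_k$ and the path $B$ stopped at $t_k$. Let $\GG_k$ be generated by $\FF_k$ and $\tau$. Given $\FF_k$, the time $\tau$ is uniform on the dyadic interval $I_k$ of length $2^{-k}$ that contains it.

Put $\bar\beta_0=0$. For $k\ge1$ let $\bar\beta_k$ be the mean of $\beta$ over $[t_{k-1},t_k]$, and put
\[
\De_k=\bar\beta_k-\bar\beta_{k-1},\qquad a_k=(\tau-t_{k-1})\De_k.
\]
Then $\De_k$ is $\FF_k$-measurable, $|\De_k|\le2\ell$ and $|a_k|\le8l_k|\De_k|$. By induction,
\begin{equation}
\label{eqforecast}
\sum_{j=1}^ka_j=\int_0^{t_k}\beta_s\,ds+(\tau-t_k)\bar\beta_k,
\end{equation}
which tends to $\int_0^\tau\beta_s\,ds$ as $k\to\infty$.

\emph{Step 2: a square function bound.} We claim that, with $\Lambda=C\ell^2$,
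\begin{equation}
\label{eqBMO}
\E\Big[\sum_{j\ge k}|\De_j|^2\,\Big|\,\FF_k\Big]\le\Lambda,\qquad k\ge1.
\end{equation}
For $\phi\in L^2(\R)$ let $\phi_j$ be its average over the dyadic intervals of length $2^{-j}$. Put $d_j=\phi_j-\phi_{j-1}$ and $e_j=\phi_j(\cdot+2^{-j})-\phi_j$. The function $d_i$ is constant on dyadic intervals of length $2^{-i}$. Hence, in the $L^2$ norm,
\[
\|d_i(\cdot+2^{-j})-d_i\|\le2\cdot2^{(i-j)/2}\|d_i\|,\qquad i\le j.
\]
Since $\phi_j=\sum_{i\le j}d_i$, Young's inequality gives $\sum_j\|e_j\|^2\le C\sum_i\|d_i\|^2=C\|\phi\|^2$.

Now condition on $t_1,\dots,t_k$ and on the whole path $B$. Take $\phi=\beta\1_{[t_k,t_k+2^{1-k}]}$. For $j\ge k+2$, both $\bar\beta_j$ and $\bar\beta_{j-1}$ are convex combinations of the values $\phi_j(\tau-i2^{-j})$, $0\le i\le8$. So $|\De_j|\le\sum_{i=1}^8|e_j(\tau-i2^{-j})|$. The conditional density of $\tau$ is at most $2^k$, and $\|\phi\|^2\le2^{1-k}\ell^2$. Thus these terms contribute at most $C\ell^2$ to \eqref{eqBMO}. The terms $j=k,k+1$ contribute at most $8\ell^2$.

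\emph{Step 3: a change of measure.} Given $\GG_k$, the increment $w_k=W_{t_k}^{-1}W_{t_{k+1}}$ has the density $K_{l_k}$. Therefore
\[
D_k=\prod_{j=1}^{k-1}\frac{K_{l_j}(w_j+a_j)}{K_{l_j}(w_j)},\qquad D_1=1,
\]
is a positive $\GG_k$-martingale. Fix an integer $k_*\ge2$. For stopping times $\si\le k_*$ put $\Q_\si=D_\si\PP$, and write $\Q=\Q_{k_*}$. Under $\Q$, the element $w_k+a_k$ has the density $K_{l_k}$ given $\GG_k$, for $1\le k<k_*$. The law of $(\tau,w_0)$ and the conditional law of the increment after $t_{k_*}$ are unchanged. The shifts are central, so
\[
\Big(\tau,\ W_\tau+\sum_{k<k_*}a_k\Big)\ \text{ has under $\Q$ the law of $(\tau,W_\tau)$ under $\PP$.}
\]
It remains to prove that, for all events $F$,
\begin{equation}
\label{eqgoal}
\Q(F)\ge q\quad\Longrightarrow\quad\PP(F)\ge c(N,\ell,q),
\end{equation}
uniformly in $k_*$. Indeed, \eqref{eqforecast} and \eqref{eqgoal} give the proposition for compact $E$ as $k_*\to\infty$. Borel sets follow by inner regularity, with $q/2$ in place of $q$.

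Let $\si\le\si'\le k_*$ be stopping times with $\sum_{\si\le k<\si'}|\De_k|^2\le L$. By the chain rule and Proposition \ref{propshift}, each of the measures $\Q_\si,\Q_{\si'}$ has relative entropy at most $CL$ with respect to the other. The relative entropy of $\mu$ with respect to $\mu'$ is at least $\mu(F)\log(1/\mu'(F))-\log2$. Hence
\begin{equation}
\label{eqentropy}
\max\big(\Q_\si(F),\Q_{\si'}(F)\big)\ge q'\quad\Longrightarrow\quad
\min\big(\Q_\si(F),\Q_{\si'}(F)\big)\ge e^{-(CL+1)/q'}.
\end{equation}

\emph{Step 4: the new measure does not concentrate $\tau$.} For $L\ge4\ell^2$ define $\FF_k$-stopping times by $\si_0=1$ and
\[
\si_{i+1}=k_*\wedge\min\Big\{k:\ \sum_{j=\si_i}^k|\De_j|^2>L\Big\}.
\]
Then $\sum_{\si_i\le j<\si_{i+1}}|\De_j|^2\le L$, and $\si_{i+1}>\si_i$ whenever $\si_i<k_*$. By \eqref{eqBMO},
\begin{equation}
\label{eqcheb}
\PP(\si_{i+1}<k_*\,|\,\FF_{\si_i})\le\Lambda/L.
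\end{equation}

We need a similar bound under $\Q_{\si_i}$. Once the $\FF_k$-measurable data are fixed, $D_k$ depends on $\tau\in I_k$ only through $a_j=(\tau-t_{j-1})\De_j$. So $D_k=D_k(\tau)$ for a smooth $\FF_k$-measurable function $D_k(\cdot)$ on $I_k$, and
\[
R_k:=2^{-k}\frac{D_k'(\tau)}{D_k(\tau)}=\sum_{1\le j<k}2^{j-k}\zeta_j,\qquad
\zeta_j=2^{-j}\De_j\cdot\nabla_z\log K_{l_j}(w_j+a_j).
\]
By Proposition \ref{propshift}, $\E_\Q[\zeta_j^2\,|\,\GG_j]\le C|\De_j|^2$ for $j<k_*$. On the event $\{\si_i<k_*\}$, $i\ge1$, we have
\[
|R_{\si_i}|\le\frac12|R_{\si_{i-1}}|+\Big(\sum_{\si_{i-1}\le j<\si_i}\zeta_j^2\Big)^{1/2}.
\]
Since $R_1=0$, induction gives $\E_\Q[|R_{\si_i}|;\,\si_i<k_*]\le C\sqrt L$, uniformly in $i$.

The supremum of a function on an interval is at most its mean plus its total variation. Hence
\[
\sup_{I_k}D_k(\cdot)\le\E\big[D_k(1+|R_k|)\,\big|\,\FF_k\big].
\]
The right-hand side is $\FF_k$-measurable, so \eqref{eqcheb} yields
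\[
\Q_{\si_i}(\si_{i+1}<k_*)\le\frac\Lambda L\,\E_\Q\big[1+|R_{\si_i}|;\,\si_i<k_*\big]\le\frac\Lambda L(1+C\sqrt L).
\]
Fix $L=L(N,\ell,q)$ so large that this is at most $q/4$.

\emph{Step 5: conclusion.} Suppose that $\Q(\si_i<k_*)\ge q/2$. The measures $\Q$ and $\Q_{\si_i}$ agree on $\GG_{\si_i}$. So the event $F_i=\{\si_i<k_*=\si_{i+1}\}$ satisfies $\Q_{\si_i}(F_i)\ge q/4$. By \eqref{eqentropy},
\[
\Q(F_i)=\Q_{\si_{i+1}}(F_i)\ge c_1:=e^{-4(CL+1)/q}.
\]
The events $F_i$ are disjoint. Hence $\Q(\si_i<k_*)<q/2$ for some $i\le1/c_1$. For this $i$, the inequality $\Q(F)\ge q$ implies
\[
\Q_{\si_i}(F)\ge\Q(F\cap\{\si_i=k_*\})\ge q/2.
\]
Apply \eqref{eqentropy} to the pair $\si_0,\si_i$, with $L/c_1$ in place of $L$. Since $\Q_{\si_0}=\PP$, this proves \eqref{eqgoal}.
\end{proof}

\begin{prop}
\label{propcouple}
For $i=1,2$ let $s_i\in[0,1/2]$, $\|g_i\|\le1$, and let $\beta^i$ be drifts as above. Then the random elements $\Gamma_i=(s_i+\tau,\,g_iW^{\beta^i}_\tau)$ can be coupled so that they coincide with probability at least $c=c(N,\ell)>0$.
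\end{prop}

\begin{proof}
For vanishing drifts, both laws have densities bounded below by a constant $c(N)>0$ on $[3/2,2]\times\{\|g\|\le1\}$. Any Borel set $E$ or its complement fills at least half of this box. By Proposition \ref{propgrowth}, either $\PP(\Gamma_1\in E)\ge c$ or $\PP(\Gamma_2\notin E)\ge c$. So the total variation distance between the two laws is at most $1-c$.
\end{proof}

\section{Theory of drift control and games for step two diffusions}
\label{secHJB}

We begin with the smoothing properties of the semigroup. Estimates of this kind go back to Kusuoka and Stroock \cite{KuS}. We give a short proof by Bernstein's method, combining horizontal and full gradients in the manner of \cite{BG}.

\begin{prop}
\label{propsmooth}
Let $\A$ be step two. For $0<t\le1$, $1\le i,j\le N$, integer $k\ge0$ and $\theta\in(0,1)$,
\begin{gather}
\label{eqsm1}
\|S_t\phi\|_k+t^{1/2}\|X_jS_t\phi\|_k+t\|S_t\phi\|_{k+1}\le C_k\|\phi\|_k,\\
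\label{eqsm2}
\|X_iX_jS_t\phi\|_0\le C_\theta\,t^{\theta/2-1}\|\phi\|_\theta.
\end{gather}
\end{prop}

\begin{proof}
By approximation we may take $\phi$ smooth. Put $\mathcal D=\A-\pa_t$. For any vector field $Z$, the commutator $[\A,Z]$ equals $\sum_jX_j[X_j,Z]$ plus a vector field. Every vector field is a smooth combination of the $Z_a$. So if a vector function $v$ solves a system
\[
\mathcal Dv=\sum_jU_jX_jv+U_0v
\]
with smooth matrices $U_j(x)$, then $w=(v,Z_1v,\dots,Z_mv)$ solves a system of the same form. By induction, this applies to the vector $v$ of all $Z$-derivatives of $S_t\phi$ of order at most $k$.

Write $Xv=(X_jv)_j$ and $XXv=(X_iX_jv)_{i,j}$. From $\mathcal D|v|^2=2v\cdot\mathcal Dv+|Xv|^2$ we get
\begin{gather*}
\mathcal D|v|^2\ge\tfrac12|Xv|^2-C|v|^2,\qquad \mathcal D|w|^2\ge\tfrac12|Xw|^2-C|w|^2,\\
\mathcal D|Xv|^2\ge|XXv|^2-C|Xv|(|Xw|+|w|).
\end{gather*}
Put $\Phi=|v|^2+\ep^2t|Xv|^2+\ep^3t^2|w|^2$. By the Cauchy inequality,
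\[
\mathcal D\Phi\ge(\tfrac14-\ep^2)|Xv|^2+\ep^2t|XXv|^2+(\tfrac12\ep^3-C\ep^4)t^2|Xw|^2-C\ep^3t|w|^2-C|v|^2.
\]
By \eqref{eqstep}, $|w|^2\le C(|v|^2+|Xv|^2+|XXv|^2)$. So $\mathcal D\Phi\ge-C\Phi$ for small $\ep$, and the maximum principle gives \eqref{eqsm1}.

By \eqref{eqsm1}, $\|X_iX_jS_t\phi\|_0\le Ct^{-1/2}\|\phi\|_1$. Next, \eqref{eqsm1} and the semigroup property give
\[
\|\mathcal DX_jS_s\phi\|_0=\|[\A,X_j]S_s\phi\|_0\le Cs^{-3/2}\|\phi\|_0.
\]
Write Duhamel's formula for $X_jS_s\phi$ on $[t/2,t]$ and apply $X_i$. This gives $\|X_iX_jS_t\phi\|_0\le Ct^{-1}\|\phi\|_0$. Finally, by mollification $\phi=\phi'+\phi''$ with $\|\phi'\|_0\le Ct^{\theta/2}\|\phi\|_\theta$ and $\|\phi''\|_1\le Ct^{(\theta-1)/2}\|\phi\|_\theta$. This yields \eqref{eqsm2}.
\end{proof}

We write the HJB-Isaacs equation in backward time:
\begin{equation}
\label{eqHJB}
\pa_tf+\A f+H(t,x,\nabla f)=0,\qquad f_T=G.
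\end{equation}
The Hamiltonian $H$ is a continuous function on $[0,T]\times M\times\R^m$. We consider the conditions
\begin{gather}
\label{eqH1}
|H(t,x,p)-H(t,x,p')|\le\ell|p-p'|,\\
\label{eqH2}
|H(t,x,p)-H(t,x',p)|\le\ell(1+|p|)|x-x'|^\al,
\end{gather}
where $\ell>0$ and $\al\in(0,1]$ are arbitrary. A \emph{mild solution} is a function $f\in C([0,T],C^1(M))$ such that
\begin{equation}
\label{eqmild}
f_t=S_{T-t}G+\int_t^TS_{s-t}H(s,\cdot,\nabla f_s)\,ds.
\end{equation}
It is \emph{classical} if $\pa_tf$ and the derivatives $X_jX_kf$, $1\le j,k\le N$, taken along the flows, exist and are continuous on $[0,T)\times M$, and \eqref{eqHJB} holds there pointwise.

\begin{theorem}
\label{thmain}
Let $\A$ be an operator of the form \eqref{eqA} and let $T>0$.

(i) Let $\A$ be step two and let $H$ satisfy \eqref{eqH1} and \eqref{eqH2}. Then for every $G\in C^1(M)$ there is a unique mild solution $f=f(G)$, and it is classical. The map $G\mapsto f$ is continuous from $C^1(M)$ to $C([0,T],C^1(M))$. There are $\theta\in(0,1)$ and $C$, independent of $G$, such that for $t<T$
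\begin{gather}
\label{eqmain1}
\|f_t\|_1+(T-t)^\theta\|\nabla f_t\|_\theta\le C(1+\|G\|_1),\\
\label{eqmain2}
\|f_t(G)-f_t(G')\|_0\le\|G-G'\|_0.
\end{gather}

(ii) If $\A$ is not step two, then there is a continuous $H$, Lipschitz in $(x,p)$ uniformly in $t$, for which there is no mild solution with $G=0$.

(iii) A mild solution exists for all $G\in C^1(M)$ and all continuous $H$ satisfying only \eqref{eqH1} if and only if $\A$ is nondegenerate.
\end{theorem}

Parts (ii) and (iii) are proved in the next section. Part (i) rests on the following a priori estimate. Its constants depend only on $M,N,c_0,\ell,\al$ and on bounds for finitely many derivatives of $X_0,\dots,X_N$.

\begin{prop}
\label{propapriori}
Let $\A$ be step two. There exist $\theta\in(0,\al/3]$, $T_0\in(0,1]$ and $C$ with the following property. Let $T\le T_0$, let $H$ be smooth and satisfy \eqref{eqH1} and \eqref{eqH2}, and let $f$ be a smooth solution of \eqref{eqHJB} on $[0,T]\times M$. Let $\varpi$ be a concave nondecreasing function with $|\nabla G(x)-\nabla G(y)|\le\varpi(|x-y|)$. Then $|\nabla f|\le C(1+\|G\|_1)$ and, for $t\le s<T$,
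\begin{gather}
\label{eqap1}
|\nabla f_t(x)-\nabla f_s(y)|\le C(1+\|G\|_1)\Big(\frac{|x-y|+s-t}{T-t}\Big)^\theta,\\
\label{eqap2}
\|\nabla f_t-\nabla G\|_0\le C\varpi(C\sqrt{T-t})+C(1+\|G\|_1)(T-t)^{\al\theta}.
\end{gather}
\end{prop}

\begin{proof}
Let $T\le1$, and put $\mathsf m=1+\sup|\nabla f|$. Fix an index $a$ and put $\psi=Z_af$. The exponent $\theta\le\al/3$ will be chosen in Step 4; the constants in Steps 1--3 do not depend on it.

\emph{Step 1: the seminorm.} For $x\in M$ and $g=(\xi,z)\in\G$ let $\Theta_x(g)$ be the image of $x$ under the time one flow of $\sum_j\xi_jX_j+\sum_{j<k}z_{jk}[X_j,X_k]$. By Taylor's formula,
\begin{equation}
\label{eqBCH}
|\Theta_{\Theta_x(g)}(g')-\Theta_x(gg')|\le C(\|g\|+\|g'\|)^3.
\end{equation}
For large $g$ or $g'$ this holds because $M$ is bounded. By \eqref{eqstep}, $\Theta_x$ is a submersion at $0$, uniformly in $x$. So every $y\in M$ within a fixed distance from $x$ equals $\Theta_x(g)$ for some $g$ with $\|g\|^2\le C|x-y|$.

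For $t<T$ and $r>0$ let $\om(t,x,r)$ be the oscillation of $\psi$ over the cylinder
\[
\big\{(s,\Theta_x(g)):\ t\le s\le\min(T,t+r^2/2),\ \|g\|\le r\big\}.
\]
Put
\[
\mathsf n=\sup_{t,x,r}\Big(\frac{T-t}{r^2}\Big)^\theta\om(t,x,r).
\]
This is finite because $f$ is smooth. By the previous paragraph, for all $x,y\in M$,
\begin{equation}
\label{eqeucl}
|\psi(s,x)-\psi(s,y)|\le C(\mathsf n+\mathsf m)\Big(\frac{|x-y|}{T-s}\Big)^\theta.
\end{equation}
For $0<\rho\le1$ define the difference quotient $\psi^\rho(s,x)=(f(s,e^{\rho Z_a}x)-f(s,x))/\rho$, where $e^{\rho Z_a}$ is the flow of $Z_a$. It is an average of $\psi$ along this flow. Hence
\begin{equation}
\label{eqdq}
|\psi^\rho(s,x)-\psi(s,x)|\le C(\mathsf n+\mathsf m)\Big(\frac\rho{T-s}\Big)^\theta.
\end{equation}

\emph{Step 2: difference quotients are almost martingales.} Fix $(t',y)$. Let $x_s,x_s'$, $s\ge t'$, start from $y$ and $e^{\rho Z_a}y$ and solve
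\begin{equation}
\label{eqcontrolled}
dx=\Big(X_0+\sum_{i=1}^mb^i_sZ_i\Big)(x)\,ds+\sum_jX_j(x)\circ dB^j
\end{equation}
with the same noise and the same drift
\[
b_s=\int_0^1\pa_pH\big(s,x_s,\la\nabla f_s(x_s')+(1-\la)\nabla f_s(x_s)\big)\,d\la,\qquad|b_s|\le\ell.
\]
This is an equation for the pair with smooth coefficients. By Ito's formula and \eqref{eqHJB}, the drift of $f(s,x_s')-f(s,x_s)$ is
\[
H(s,x_s,\nabla f_s(x_s'))-H(s,x_s',\nabla f_s(x_s')),
\]
whose absolute value is at most $\ell\mathsf m|x_s-x_s'|^\al$. Gronwall's lemma gives, in $L^2$,
\[
\|x_s-y\|\le C\sqrt{s-t'},\qquad\|(x_s'-x_s)-(e^{\rho Z_a}y-y)\|\le C\rho\sqrt{s-t'}.
\]
Only the bound on $b$ enters here, because both processes have the same $b$. The map $x\mapsto e^{\rho Z_a}x-x$ is $C\rho$-Lipschitz. Hence $\E|x_s'-e^{\rho Z_a}x_s|\le C\rho\sqrt{s-t'}$ and $\E|x'_s-x_s|\le C\rho$. Altogether,
\begin{equation}
\label{eqmart}
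|\psi^\rho(t',y)-\E\psi^\rho(s,x_s)|\le C\mathsf m\big(\sqrt{s-t'}+(s-t')\rho^{\al-1}\big),\qquad t'\le s\le T.
\end{equation}

\emph{Step 3: passage to the group.} Fix $(t,x,r)$ with $r^2\le(T-t)/5$, and put
\[
\Psi(s,g)=\psi(t+r^2s,\Theta_x(\de_rg)),\qquad\kappa=\Big(\frac{r^2}{T-t}\Big)^\theta.
\]
Take $s_1\in[0,1/2]$ and $\|g_1\|\le1$. Apply Step 2 with
\[
t'=t+r^2s_1,\qquad y=\Theta_x(\de_rg_1),\qquad\rho=r^{2+\al}.
\]
We follow the process for times $t'+u$ with $u\le2r^2$, so that $T-t'-u\ge(T-t)/2$. The Brownian motion is restarted at $t'$.

By \eqref{eqstep}, there are progressively measurable $\la_u,\beta_u$, bounded by a constant $\ell'$, with
\[
X_0(y)+\sum_ib^i_{t'+u}Z_i(y)=\sum_j\la_u^jX_j(y)+\sum_{j<k}\beta_u^{jk}[X_j,X_k](y).
\]
Put $\bar\la=\int_0^u\la_{u'}\,du'$. We compare the second order stochastic Taylor expansion of \eqref{eqcontrolled} with the Taylor expansion of $\Theta_y$, using $\int_0^uB^j\circ dB^k=\frac12B_u^jB_u^k+A_u^{jk}$. The terms of order $r$ and $r^2$ agree, so
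\[
\E\Big|x_{t'+u}-\Theta_y\Big(B_u+\bar\la,\ A_u+\int_0^u\beta_{u'}\,du'\Big)\Big|\le Cr^3.
\]
The argument of $\Theta_y$ equals $W_u^\beta e$, where $e=(\bar\la,-\frac12B_u\wedge\bar\la)$ and $\E\|e\|^2\le Cr^3$. Put $y'=\Theta_x((\de_rg_1)W^\beta_u)$. Two applications of \eqref{eqBCH} give $\E|x_{t'+u}-\Theta_{y'}(e)|\le Cr^3$. By \eqref{eqeucl}, the definition of $\mathsf n$ and Jensen's inequality,
\[
\E|\psi(t'+u,x_{t'+u})-\psi(t'+u,y')|\le C(\mathsf n+\mathsf m)\kappa r^\theta.
\]

Now take $u=r^2\tau$, with $\tau$ as in Section \ref{secarea}. By Brownian scaling, $\psi(t'+u,y')$ has the law of $\Psi(\Gamma_1)$, where $\Gamma_1$ is as in Proposition \ref{propcouple} with a drift bounded by $\ell'$. Moreover,
\[
r+r^2\rho^{\al-1}\le2r^\al\le2\kappa r^{\al\theta},
\]
since $\theta\le\al/3$ and $T\le1$. Together with \eqref{eqdq} and \eqref{eqmart}, these estimates give
\begin{equation}
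\label{eqmean}
|\Psi(s_1,g_1)-\E\Psi(\Gamma_1)|\le C(\mathsf n+\mathsf m)\kappa r^{\al\theta}.
\end{equation}

\emph{Step 4: decay of the oscillation.} Write \eqref{eqmean} also for a second point $(s_2,g_2)$, and couple $\Gamma_1,\Gamma_2$ by Proposition \ref{propcouple}. Let $R$ be the maximum of $3$ and the norms of their $\G$-components. Then $\E R\le C_1$, and both points correspond to points of the cylinder of radius $rR$ at $(t,x)$. By H\"older's inequality,
\[
\E|\Psi(\Gamma_1)-\Psi(\Gamma_2)|\le\mathsf n\kappa\,\E[R^{2\theta};\,\Gamma_1\ne\Gamma_2]\le\mathsf n\kappa\,C_1^{2\theta}(1-c)^{1-2\theta}.
\]
Fix $\theta$ so small that $C_1^{2\theta}(1-c)^{1-2\theta}\le1-c/2$. Then
\[
\kappa^{-1}\om(t,x,r)\le(1-c/2)\mathsf n+C(\mathsf n+\mathsf m)r^{\al\theta}.
\]
Choose $\eta\le1/5$ with $C\eta^{\al\theta/2}\le c/4$. If $r^2\le\eta(T-t)$, the right-hand side is at most $(1-c/4)\mathsf n+c\mathsf m/4$. If $r^2>\eta(T-t)$, then trivially $\kappa^{-1}\om\le2\eta^{-\theta}\mathsf m$. Taking the supremum, we get $\mathsf n\le C\mathsf m$.

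\emph{Step 5: the bound on the gradient.} Use \eqref{eqdq} and \eqref{eqmart} with $(t',y)=(t,x)$, $s=T$ and $\rho=(T-t)^{1+\al}$. As $\al\theta\le\min(1/2,\al^2)$, they give
\[
|\psi(t,x)-\E\psi^\rho(T,x_T)|\le C\mathsf m(T-t)^{\al\theta}.
\]
Since $|\psi^\rho(T,\cdot)|\le\|G\|_1$ and $a$ is arbitrary, $\mathsf m\le C(1+\|G\|_1)+C\mathsf mT^{\al\theta}$. For $T\le T_0$ with $T_0$ small, this gives $\mathsf m\le C(1+\|G\|_1)$. Now \eqref{eqap1} follows from \eqref{eqeucl} and the definition of $\mathsf n$. Finally, Jensen's inequality gives $\E|\psi^\rho(T,x_T)-Z_aG(x)|\le\varpi(C\sqrt{T-t})$, which proves \eqref{eqap2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain} (i)]
\emph{Uniqueness.} This part holds for every $\A$ and every continuous $H$. Let $w$ be the difference of two mild solutions. Then
\[
w_t=S_hw_{t+h}+\int_t^{t+h}S_{s-t}e_s\,ds,
\]
where $e$ is continuous and vanishes wherever $\nabla w$ does. Evaluating at a maximum point of $w_t$, we get $\max w_t\le\max w_{t+h}+o(h)$. So the continuous function $t\mapsto\max w_t$ has nonnegative lower right derivative everywhere, and is nondecreasing. The same holds for $-w$. This proves uniqueness and \eqref{eqmain2}.

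\emph{Existence.} Take smooth $G^\ep\to G$ in $C^1$. Take smooth $H^\ep\to H$, locally uniformly, satisfying \eqref{eqH1} and \eqref{eqH2} with $C\ell$ in place of $\ell$. Such $H^\ep$ are obtained by extending $H$ to a tubular neighbourhood of $M$ and mollifying. Add the fields $\ep Z_1,\dots,\ep Z_m$ to $X_1,\dots,X_N$. The resulting equation is uniformly parabolic with a Lipschitz nonlinearity, so it has a smooth solution $f^\ep$ on $[0,T]\times M$. By the maximum principle, $|f^\ep|\le\|G^\ep\|_0+T\sup|H^\ep(\cdot,\cdot,0)|$.

The enlarged families satisfy \eqref{eqstep} with the same $c_0$. So Proposition \ref{propapriori} applies, uniformly in $\ep$, on every time interval of length at most $T_0$. Applying it on successive intervals, we bound $\nabla f^\ep$. Then \eqref{eqap1} and \eqref{eqap2} show that the $\nabla f^\ep$ are equicontinuous on $[0,T]\times M$. So are the $f^\ep$, by the mild equation and the bound $\|S^\ep_h\phi-\phi\|_0\le C\sqrt h\|\phi\|_1$ for the regularized semigroups.

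A subsequence therefore converges in $C([0,T],C^1(M))$. By stability of stochastic equations, $S_t^\ep\phi\to S_t\phi$ uniformly for continuous $\phi$. So the limit $f$ solves \eqref{eqmild}. It inherits the estimates, which give \eqref{eqmain1}. They also show that a convergent sequence of terminal data in $C^1$ has a precompact set of solutions. With \eqref{eqmain2}, this proves the continuous dependence.

\emph{Regularity.} Put $h_s=H(s,\cdot,\nabla f_s)$. Then $\|h_s\|_\theta\le C(T-s)^{-\theta}$. For $t\le T-\ep$ put
\[
f_t^{(\ep)}=S_\ep f_{t+\ep}=S_{T-t}G+\int_{t+\ep}^TS_{s-t}h_s\,ds.
\]
By \eqref{eqsm1}, this function is $C^1$ in $t$ and $C^2$ in $x$, and
\begin{equation}
\label{eqapprox}
\pa_tf^{(\ep)}+\A f^{(\ep)}+S_\ep h_{t+\ep}=0.
\end{equation}
As $\ep\to0$, we have $f^{(\ep)}_t\to f_t$ in $C^1(M)$ and $S_\ep h_{t+\ep}\to h_t$ in $C(M)$, uniformly in $t$. The singularity in \eqref{eqsm2} is integrable, so the $X_jX_kf^{(\ep)}$ converge locally uniformly on $[0,T)\times M$. By \eqref{eqapprox}, so does $\pa_tf^{(\ep)}$. Hence $f$ is classical.
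\end{proof}

\section{Examples with nondifferentiable solutions}
\label{secex}

Write $P=\pa_t+\A$.

\begin{prop}
\label{propkink}
Suppose that the fields $X_j$ and $[X_j,X_k]$ do not span $T_{x_*}M$. Then there is a continuous function $f$ on $[0,T]\times M$ with the following properties. It is smooth away from $(0,x_*)$, its gradient is bounded, $f_T=0$, and $f_0$ is not differentiable at $x_*$. Moreover, for $t,t'>0$,
\begin{equation}
\label{eqgraph}
|Pf(t,x)-Pf(t',x')|\le C\big(|\nabla f_t(x)-\nabla f_{t'}(x')|+|x-x'|+|t-t'|^{1/2}\big).
\end{equation}
\end{prop}

\begin{proof}
Let $E$ be the span of $X_1(x_*),\dots,X_N(x_*)$. Choose coordinates $(\xi,z)$ centred at $x_*$ such that the vectors $\pa/\pa\xi_i$ span $E$ at $x_*$. We can arrange that the differential of $y=z_1$ annihilates also all $[X_j,X_k](x_*)$. Then the matrix $X_jX_ky(x_*)$ is symmetric. It depends on $X_j$ only through $X_j(x_*)$, so it comes from a symmetric bilinear form on $E$. Subtracting a quadratic form in $\xi$ from $y$, we make this matrix vanish. Now $X_jy$ vanishes at $x_*$ together with its first $\xi$-derivatives.

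Let $\Phi$ be a smooth even convex function with $\Phi(s)=|s|$ for $|s|\ge1$. Put $\Psi=\Phi-s\Phi'$. Then $\Psi'=-s\Phi''$, so $\Psi\ge0$ and $|\Psi(s)-\Psi(s')|\le|\Phi'(s)-\Phi'(s')|$. Since $\Phi''$ is smooth, nonnegative and compactly supported, $|\Phi'''|^2\le C\Phi''$. Near $(0,x_*)$ define
\[
R=(|\xi|^4+|z|^2+t^2)^{1/4},\qquad\rho=R^3,\qquad s=y/\rho,\qquad f=\rho\,\Phi(s)+\rho.
\]
On the $y$-axis, $f_0=|y|+|y|^{3/2}$. With $\zeta=z/R$, differentiation gives
\begin{gather}
\label{eqgradz}
\nabla_zf=\Phi'(s)e_1+\tfrac32(1+\Psi(s))\zeta,\qquad\nabla_\xi f=(1+\Psi(s))\nabla_\xi\rho,\\
\label{eqPf}
Pf=\Phi'(s)\A y+(1+\Psi(s))P\rho+\frac{\Phi''(s)}{2\rho}\sum_j(X_jy-sX_j\rho)^2.
\end{gather}

We use the variables $w=(\xi,\zeta,\sqrt t)$. We have $2R^2=|\zeta|^2+(|\zeta|^4+4|\xi|^4+4t^2)^{1/2}$. So $R$ is a homogeneous function of $w$ of degree one, smooth and positive for $w\ne0$. Say that a function $F$ has \emph{order} $k$ if $|F|+R|\nabla_wF|\le CR^k$ near $w=0$. Orders add under multiplication, and functions of order one are Lipschitz in $w$.

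Smooth functions of $(\xi,z)$ have order $0$. The functions $X_jz_i$ vanish at $x_*$ and have order $1$, and $X_jy$ has order $2$. The function $\rho$ has order $3$. Each $\xi$-derivative lowers its order by one, and each derivative in $z$ or $t$ by two. Hence $X_j\rho$ has order $2$, and $P\rho$ has order $1$. Thus \eqref{eqPf} takes the form
\[
Pf=F(w,s)=\Phi'(s)\A y+(1+\Psi(s))P\rho+\Phi''(s)(Q_0+sQ_1+s^2Q_2),
\]
where the $Q_i(w)$ have order one. The function $F$ is uniformly Lipschitz in $w$. It does not change if $s$ is replaced by its truncation $\bar s$ to $[-1,1]$. Also,
\[
|\pa_sF|\le C\Phi''+CR|\Phi'''|\le C(\Phi''+R^2).
\]
Writing $\De$ for differences between two points, and taking $R$ at one of them, we get
\begin{equation}
\label{eqdiff}
|\De Pf|\le C\big(|\De w|+|\De\Phi'(s)|+R^2|\De\bar s|\big).
\end{equation}

It remains to bound these terms by the right-hand side of \eqref{eqgraph}. By \eqref{eqgradz}, $\pa_yf=J_{R^2}(s)$, where $J_\la(s)=\Phi'(s)+\frac32\la s(1+\Psi(s))$. For $\la\le1/3$ we have $J_\la'\ge\frac12\Phi''+\la$. In particular, $J_{R^2}(\bar s)$ is the truncation of $\pa_yf$ to $[-1-\frac32R^2,1+\frac32R^2]$. Therefore
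\[
\tfrac12|\De\Phi'(s)|+R^2|\De\bar s|\le|\De\pa_yf|+C|\De(R^2)|.
\]
The function $R^2$ is Lipschitz in $(t,\xi,z)$, so this bounds the last two terms of \eqref{eqdiff}. Then the formula $\zeta=\frac23(\nabla_zf-\Phi'(s)e_1)/(1+\Psi(s))$ bounds $|\De\zeta|$, and hence $|\De w|$.

This proves \eqref{eqgraph} near $(0,x_*)$. Finally, multiply $f$ by a smooth cut-off equal to one near $(0,x_*)$ and vanishing at $t=T$. Then \eqref{eqgraph} holds globally, because $Pf$ is bounded, and is smooth away from this point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain} (ii) and (iii)]
(ii) Take $f$ from Proposition \ref{propkink}. By \eqref{eqgraph} and McShane's extension theorem, there is a function $H$, Lipschitz in $(x,p)$ and $1/2$-H\"older in $t$, with $H(t,x,\nabla f)=-Pf$ for $t>0$. So $f$ is a mild solution on every interval $[t,T]$, $t>0$. By uniqueness and continuity, a mild solution on $[0,T]$ would equal $f$. But $f_0\notin C^1(M)$.

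(iii) If $\A$ is nondegenerate, \eqref{eqsm1} gives $\|S_t\phi\|_1\le Ct^{-1/2}\|\phi\|_0$ and $\|S_t\phi\|_1\le C\|\phi\|_1$. Then \eqref{eqmild} is solved by the contraction argument of \cite[Theorem 5.1]{Kol}.

Suppose that the $X_j(x_*)$ do not span $T_{x_*}M$. Take coordinates $(\xi,z)$ adapted to their span, and $y=z_1$ and $R$ as above, but without any condition on commutators. Put
\[
\tilde y=y-t\,\A y(x_*),\qquad\phi=\log\log(1/R),\qquad f=\tilde y\phi,
\]
and cut $f$ off away from $(0,x_*)$. Here $\tilde y=O(R^2)$, while $X_j\tilde y$ and $P\tilde y$ are $O(R)$. Also $X_j\phi=o(R^{-1})$ and $P\phi=o(R^{-2})$. Therefore
\[
Pf=\phi\,P\tilde y+\tilde y\,P\phi+\sum_jX_j\tilde y\,X_j\phi\to0\qquad\text{as }R\to0.
\]
So $H=-Pf$ is a continuous Hamiltonian, independent of $p$. On the $y$-axis, $f_0=y\log\log|y|^{-1/2}$, which is not differentiable at $0$. We conclude as in (ii).
\end{proof}

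\section{Dynamic games under general homodyne detections}
\label{secgames}

Fix a homodyne scheme. A \emph{game} is given by a horizon $T$, compact metric spaces $U,V$, continuous families of self-adjoint operators $\HH(t,u,v)$ and $J(t,u,v)$ on $[0,T]\times U\times V$, and a self-adjoint operator $F$. The state solves \eqref{eqfilter} with $x_t=x$ and $\HH=\HH(s,u_s,v_s)$, where the controls are progressively measurable. Player I chooses $u$ to maximize, and player II chooses $v$ to minimize, the payoff
\[
\Pi=\E\Big[\int_t^T\langle J(s,u_s,v_s)\rangle_{x_s}\,ds+\langle F\rangle_{x_T}\Big].
\]
This class contains the zero-sum games on one and two atoms from \cite{Kol}.

We use step-by-step feedback strategies in the sense of Krasovskii and Subbotin \cite{KrSu}. A strategy consists of a partition $(t_i)$ of $[t,T]$ and a Borel rule. For player I the rule is $u_s=u(t_i,x_{t_i})$ on $[t_i,t_{i+1})$. For player II it is $v_s=v(t_i,x_{t_i},u_s)$. A number is the \emph{value} at $(t,x)$ if, for each $\ep>0$, each player has a strategy that guarantees it up to $\ep$ against all controls of the opponent. Playing two such strategies against each other shows that there is at most one value. The Hamiltonian of the game is
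\begin{equation}
\label{eqHgame}
H(t,x,p)=\max_{u\in U}\min_{v\in V}\,\tr\big(-i[\HH(t,u,v),x]\,p+J(t,u,v)\,x\big).
\end{equation}
We do not assume Isaacs' condition that $\max$ and $\min$ can be exchanged.

\begin{theorem}
\label{thgames}
A homodyne scheme in $\C^{n+1}$ is step two if and only if every game has a value that is continuously differentiable in $x$ for all $t\in[0,T]$. In this case the value is the unique mild solution of \eqref{eqHJB} with the Hamiltonian \eqref{eqHgame} and $G=\langle F\rangle_x$, and this solution is classical. Under Isaacs' condition, player II does not need to observe $u_s$.

The least number of channels in such a scheme is $N_-(n)$ or $N_+(n)$. It equals $\lceil(\sqrt{32n+1}-1)/2\rceil$ for all $n\le n_0$ with $O(\sqrt{n_0}\log n_0)$ exceptions. Both statements remain true if only self-adjoint coupling operators are allowed.
\end{theorem}

\begin{proof}
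Let the scheme be step two. The function \eqref{eqHgame} satisfies \eqref{eqH1} and \eqref{eqH2} with $\al=1$. Let $f$ be the solution given by Theorem \ref{thmain}. Let $k(s,x,u,v)$ be the trace in \eqref{eqHgame} at $p=\nabla f_s(x)$, and put $\bar k(s,x)=\max_u\min_vk$. Apply Ito's formula to $f^{(\ep)}$, use \eqref{eqapprox} and let $\ep\to0$. For all controls this gives
\begin{equation}
\label{eqverif}
\Pi-f(t,x)=\E\int_t^T\big[k(s,x_s,u_s,v_s)-\bar k(s,x_s)\big]\,ds.
\end{equation}

The functions $k$ and $\bar k$ are uniformly continuous, and $\E|x_s-x_{t_i}|^2\le C(s-t_i)$. Let player I use a Borel maximizer of $\min_vk(t_i,x_{t_i},\cdot,v)$. Then the integrand in \eqref{eqverif}, with $(s,x_s)$ replaced by $(t_i,x_{t_i})$, is nonnegative. So $\Pi\ge f(t,x)-o(1)$ as the mesh tends to zero, uniformly in the controls of II. In the same way, a Borel minimizer of $k(t_i,x_{t_i},u_s,\cdot)$ guarantees $\Pi\le f(t,x)+o(1)$. Under Isaacs' condition, a minimizer of $\max_uk(t_i,x_{t_i},u,\cdot)$ does so too. Thus $f$ is the value.

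Now let the scheme not be step two, and take $f$ from Proposition \ref{propkink}. We realize it as a value by a max-min representation of the kind used in \cite{ES}. For $p\in T_xM$ put $\mu=-i[x,p]$. Then
\[
\tr(-i[\HH,x]\,p)=\tr(\HH\mu),\qquad p=[x,[x,p]]=i[x,\mu].
\]
Put $\om(t,x)=(x,-i[x,\nabla f_t(x)])$ for $t>0$. This pair of self-adjoint matrices stays in some closed ball $U$. By \eqref{eqgraph} and McShane's theorem, $-Pf=h(t,\om(t,x))$ for a continuous function $h$ that is $\ell$-Lipschitz in $\om$, for some $\ell$. Let $V$ be the closed ball of radius $\ell$ about zero in the space of pairs $v=(v_1,v_2)$ of self-adjoint matrices. For $\om\in U$,
\[
h(t,\om)=\max_{u\in U}\big[h(t,u)-\ell|\om-u|\big]=\max_{u\in U}\min_{v\in V}\big[h(t,u)+v\cdot(\om-u)\big].
\]
Consider the game with
\[
\HH=v_2,\qquad J=v_1+(h(t,u)-v\cdot u)\1,\qquad F=0.
\]
For this game $\bar k=-Pf$, so \eqref{eqverif} holds by Ito's formula. It holds also for $t=0$, because $f$ is continuous and $k$ is bounded. Moreover, $k$ is uniformly continuous for $s\ge\ep$, for each $\ep>0$. So the argument above applies, with arbitrary controls on the first interval of the partition. Hence $f$ is the value, and $f_0$ is not differentiable.

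The statements on the number of channels now follow from Proposition \ref{propcount}.
\end{proof}

\section{Conclusions}
\label{secconc}

Dynamic quantum games have a theory of classical solutions under all step two homodyne schemes. For the class of games considered here, no other scheme has this property. About $\sqrt{8n}$ channels are necessary and sufficient, whereas nondegeneracy requires about $4n$ and the Pauli scheme uses $n^2+2n$.

Several questions remain. For the exceptional $n$ we leave two candidates for the least number of channels. The games that prove necessity have time-dependent payoffs and are not required to satisfy Isaacs' condition. We do not know whether fewer channels suffice for all autonomous games with that condition. Our exponent $\theta$ is small and depends on the scheme and on the strength of the controls; its optimal value is not determined here. Finally, for degenerate schemes we have proved continuous dependence on the terminal data in $C^1$, but not the Lipschitz dependence obtained in \cite{Kol} for the Laplace-Beltrami operator.

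\end{document}
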